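\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Strategic Interview Positioning against Multi-Threshold Rules in the Secretary Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An applicant with a truncated geometric self-rank prior chooses one of $n\ge3$
interview positions against a given rule with nondecreasing relative-rank
thresholds. As the prior flattens, her optimal position moves monotonically
from the first eligible position to the first mode of the employer's stopping
time. If the thresholds divided by $n$ have positive limits, each critical
parameter converges, and we identify the limit. For a single threshold $r$ with
$r(r+1)>n-1$, we determine the critical odds up to a relative error
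$O(n^{-1/2})$, uniformly in $r$. Against the rule minimizing expected rank
there is no transition.
\end{abstract}

\begin{keyword}
secretary problem \sep optimal stopping \sep interview positioning \sep rank uncertainty \sep multi-threshold rule \sep single crossing
\end{keyword}

\end{frontmatter}

\section{Introduction}

In the secretary problem an employer sees $n$ applicants in random order and
must hire one of them on the basis of relative ranks. A single rejection
threshold is optimal when only the best applicant has value
\citep{GilbertMosteller1966}. Other objectives call for one threshold per
relative rank. Examples are a small expected rank
\citep{Lindley1961,Chow1964} and a hire among the $d$ best
\citep{GuseinZade1966,FrankSamuels1980}.

\citet{Glass2012} asked which interview position an applicant of known rank
should request against the classical best-choice rule. \citet{McGrath2025}
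let the employer anticipate this request when setting the threshold, and also
treated an applicant with a uniform prior on her rank. The work closest to
ours is that of \citet{Islas2026}, who fixes a threshold $r$ and gives the
applicant the prior
\begin{equation}
\label{eq:prior}
P(R=j)=p_j(q)=\frac{q^{j-1}}{1+q+\dots+q^{n-1}},
\qquad j=1,\dots,n,
\end{equation}
on her absolute rank $R$, where rank $1$ is best and $0<q<1$. Islas proves that
her choice switches from position $r+1$ to position $n$ at a critical value
$q_c(n,r)\in(0,1)$ if and only if $r(r+1)>n-1$. The main theorem of that paper
is the limit
\begin{equation}
\label{eq:islas}
q_c(n,r_n)\to\frac{1-\alpha}{1-\alpha+\alpha^2}
\qquad\text{when } r_n/n\to\alpha\in(0,1).
\end{equation}
We extend both results to rules with any number of thresholds. For one
threshold, we also replace \eqref{eq:islas} by a finite-$n$ estimate that
holds whenever $q_c(n,r)$ exists.

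Let $n\ge3$. A \emph{threshold rule} is a sequence of integers
\[
r_1\le r_2\le\dots\le r_n=n-1,
\qquad r_s\ge s\quad(s<n).
\]
Under this rule an applicant of relative rank $s$ is acceptable at position
$k$ if $k>r_s$, and the first acceptable applicant is hired. The
\emph{single-threshold rule} has $r_1=r\le n-2$ and $r_2=n-1$. For every
payoff that is nonincreasing in absolute rank, some threshold rule is optimal
under uniformly random order \citep[see][]{Mucci1973}. As in
\citet{Islas2026}, the rule is given and does not respond to the applicant's
choice. We allow $q=1$ in \eqref{eq:prior}, which gives the uniform prior.

Two features of the single-threshold problem disappear in this generality.
First, the best position may be neither the first eligible nor the final one,
even against an optimal employer (Remark~\ref{rem:examples}). Second, the best
position for a known rank need not be monotone in that rank
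(Remark~\ref{rem:known}), so the likelihood-ratio argument of
\citet{Islas2026} no longer applies. Theorem~\ref{thm:finite} shows that the
optimal position is nevertheless nondecreasing in $q$, for every threshold
rule. It changes at least once exactly when the first eligible position is
not a mode of the employer's stopping time under uniformly random order.

Our main result, Theorem~\ref{thm:main}, gives the limits of all the critical
values when $r_s/n\to\alpha_s>0$ for each $s$. Suppose, for example, that there
are $d$ thresholds below $n-1$, with limits $0<\alpha_1<\dots<\alpha_d<1$.
Then the parameter at which the applicant moves to the final position tends to
\[
\max_{1\le s\le d}\frac{\omega_s}{\omega_s+\alpha_s(1-\omega_s)},
\qquad
\omega_s=\bigl(1-\alpha_s^s\alpha_{s+1}\cdots\alpha_d\bigr)^{1/s},
\]
and \eqref{eq:islas} is the case $d=1$. For such rules we also obtain a rate of
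convergence, and we show that any $d$ distinct points of $(0,1)$ occur as the
limiting critical values.

Theorem~\ref{thm:uniform} returns to a single threshold. It shows, with
explicit constants and uniformly over all $r$ with
$\lambda=r(r+1)/(n-1)>1$, that
\[
\frac{1-q_c(n,r)}{q_c(n,r)}
=\frac{r(r+1)\,\rho(\lambda)}{n(n-r-1)}\bigl(1+O(n^{-1/2})\bigr),
\]
where $\rho(\lambda)$ is the positive root of $\rho=1-e^{-\lambda\rho}$. This
covers $r/n\to0$, $r/n\to1$ and the scale $r\asymp\sqrt n$ on which the
transition first appears. Finally, Theorem~\ref{thm:rank} shows that against
the minimum expected rank rule the first eligible position is optimal for all
$n\ge3$ and all $q\in(0,1)$.

\section{Rank-conditional analysis}
\label{sec:conditional}

The applicant chooses a position, and her $n-1$ competitors fill the other
positions in uniformly random order. Fix a threshold rule, put $r_{n+1}=n$, and
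let
\[
b_k=\#\{s:r_s<k\},
\qquad
S_k=\prod_{l<k}\Bigl(1-\frac{b_l}{l}\Bigr).
\]
Thus $b_k$ is the largest acceptable relative rank at position $k$, with
$b_k<k$ for $k<n$ and $b_n=n$. Since $b_l=i$ for $r_i<l\le r_{i+1}$,
\begin{equation}
\label{eq:survival}
S_{r_s+1}
=\prod_{i<s}\frac{\binom{r_i}{i}}{\binom{r_{i+1}}{i}}
=\prod_{i<s}\frac{r_i-i+1}{r_s-i+1}.
\end{equation}

Let $Y_k$ be the applicant's relative rank if she takes position $k$, and put
\[
h_{k,s}(j)=P(Y_k\le s\mid R=j).
\]
This is the probability that fewer than $s$ of her $j-1$ superiors precede
her, so it is nonincreasing in $k$. Given $R$ and the set of her predecessors,
their order is uniform. The employer therefore reaches her with probability
$S_k$, independently of $(R,Y_k)$, and her hiring probability is
\[
V_k(q)=S_k\sum_{j=1}^np_j(q)h_{k,b_k}(j).
\]
If $\tau$ is the stopping time of the rule when all $n$ applicants arrive in
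uniformly random order, then
\[
\pi_k:=P(\tau=k)=\frac{S_kb_k}{k}=V_k(1).
\]

The pointwise comparison used by \citet{Glass2012} and \citet{Islas2026}
carries over directly.

\begin{proposition}[Reduction to threshold positions]
\label{prop:reduction}
For $0<q\le1$, every optimal position belongs to
$K=\{r_s+1:1\le s\le n\}$.
\end{proposition}

\begin{proof}
Positions $k\le r_1$ have $V_k=0$, and all others have $V_k>0$. If $k>r_1$ and
$k\notin K$, then $b_k=b_{k-1}\ge1$. Hence $S_k<S_{k-1}$ and
$h_{k,b_k}\le h_{k-1,b_{k-1}}$, so $V_k<V_{k-1}$.
\end{proof}

It is convenient to index these positions by $s$ and to write
\[
U_s(q)=S_{r_s+1}\sum_{j=1}^np_j(q)h_{r_s+1,s}(j).
\]
Then $U_s\le V_{r_s+1}$ for all $s$, and $V_k=U_{b_k}$ for $k\in K$. The next
proposition limits the ways in which two such positions can compare for a
known rank.

\begin{proposition}[Sign pattern]
\label{prop:sign}
Let $1\le s<t\le n$, $k=r_s+1$, $m=r_t+1$ and $\sigma>0$. The sequence
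\[
e_j=h_{k,s}(j)-\sigma h_{m,t}(j),\qquad 1\le j\le n,
\]
is not identically zero, and $\{j:e_j<0\}$ is a possibly empty interval of
integers.
\end{proposition}

\begin{proof}
Number the competitors $1,\dots,n-1$ from best to worst. Let $M_{k,s}$ be the
$s$th smallest number among the applicant's $k-1$ predecessors, and set
$M_{n,n}=n$. Then $h_{k,s}(j)=P(M_{k,s}\ge j)$. For $s<k$, the mass function of
$M_{k,s}$ is
\[
g_{k,s}(j)=\frac{\binom{j-1}{s-1}\binom{n-1-j}{k-1-s}}{\binom{n-1}{k-1}},
\qquad s\le j\le n-k+s.
\]
Both $h_{k,s}$ and $h_{m,t}$ equal $1$ at $j=1$, while
$h_{k,s}(s+1)<1=h_{m,t}(s+1)$. This proves the first claim.

We next show that $I=\{j:g_{k,s}(j)<\sigma g_{m,t}(j)\}$ is an interval. It
lies in the support of $g_{m,t}$, which is a single point if $t=n$. Let $t<n$.
If $m-t>k-s$, then on that support $g_{m,t}/g_{k,s}$ is proportional to
\[
\prod_{i=s}^{t-1}(j-i)\prod_{i=k-s}^{m-t-1}(n-j-i),
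\]
which is positive and log-concave. If $m-t\le k-s$, the ratio is proportional
to the increasing function
\[
\prod_{i=s}^{t-1}(j-i)\Big/\prod_{i=m-t}^{k-s-1}(n-j-i)
\]
for $j\le n-k+s$, and is infinite for larger $j$ in the support. In both cases
$I$ is an interval.

Put $e_{n+1}=0$. The increment $e_{j+1}-e_j=\sigma g_{m,t}(j)-g_{k,s}(j)$ is
positive exactly on $I$. Hence $(e_j)$ is first nonincreasing, then increasing,
and finally nonincreasing, where any phase may be empty. It ends at $0$, so it
is nonnegative during the last phase. Its negative terms are therefore
consecutive.
\end{proof}

\begin{remark}[Known rank]
\label{rem:known}
The pattern $+,-,+$ does occur. Take $r_1/n\to0.07$, $r_2/n\to0.1$ and
$r_3=n-1$. For a known rank $j$, the hiring probabilities at the three positions
of $K$ tend to
\[
0.93^{j-1},\qquad 0.7\cdot0.9^{j-1}\Bigl(1+\frac{j-1}9\Bigr),\qquad 0.007.
\]
The first two are about $0.234$ and $0.274$ at $j=21$, and about $0.0266$ and
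$0.0237$ at $j=51$. For large $n$, applicants of ranks $1$, $21$ and $51$ thus
choose $r_1+1$, $r_2+1$ and $r_1+1$, respectively.
\end{remark}

\section{Finite-$n$ threshold transitions}

By the classical variation-diminishing argument \citep{Karlin1968},
Proposition~\ref{prop:sign} allows $U_s$ and $U_t$ to cross at most twice. The
following dichotomy rules out the second crossing. We use Descartes' rule of
signs: the positive zeros of a nonzero real polynomial, counted with
multiplicity, are at most as many as the sign changes in its coefficients.

\begin{proposition}[Monotone ratio or domination]
\label{prop:dichotomy}
Let $1\le s<t\le n$, $k=r_s+1$, $m=r_t+1$, and
\[
\theta=\frac{(t+1)(k+1)}{(s+1)(m+1)}.
\]
\begin{enumerate}
\item[(a)] If $\theta\ge1$, then $(U_t/U_s)'>0$ on $(0,1)$.
\item[(b)] If $\theta<1$, then $U_t\le\theta U_s$ on $(0,1]$. This inequality
holds under every nonincreasing prior.
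\end{enumerate}
\end{proposition}

\begin{proof}
(a) The ratio $U_t/U_s$ is a positive constant times
\[
\phi(q)=\frac{\sum_jh_{m,t}(j)q^{j-1}}{\sum_jh_{k,s}(j)q^{j-1}},
\]
which we consider for all $q>0$. Suppose that $\phi'(q_0)=0$, and take
$\sigma=1/\phi(q_0)$ in Proposition~\ref{prop:sign}. The polynomial
$\sum_je_jq^{j-1}$ has a multiple zero at $q_0$. By Descartes' rule its
coefficients have the pattern $+,-,+$, this zero is exactly double, and there
is no other positive zero. The polynomial is therefore positive for all other
$q>0$, so $q_0$ is the strict global maximizer of $\phi$. Thus $\phi$ has at
most one critical point. If it has one, $\phi'$ is positive before it and
negative after it.

It now suffices to show that $\phi'(1)\ge0$. Under the uniform prior, $Y_k$ is
uniform on $\{1,\dots,k\}$ and $E(R\mid Y_k=i)=i(n+1)/(k+1)$. Hence
\begin{equation}
\label{eq:slope}
\begin{split}
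\frac{\phi'(1)}{\phi(1)}
&=E(R\mid Y_m\le t)-E(R\mid Y_k\le s)\\
&=\frac{n+1}2\Bigl(\frac{t+1}{m+1}-\frac{s+1}{k+1}\Bigr)\ge0.
\end{split}
\end{equation}

(b) A nonincreasing prior is a mixture of uniform laws on the sets
$\{1,\dots,u\}$, so we may fix $u$. In a uniformly random order, let $J_l$
count how many of the $u$ best applicants occupy the first $l$ positions.
Conditioning on the set of the first $l$ applicants gives
\[
\frac1n\sum_{j\le u}h_{l,i}(j)=\frac1lE\min(J_l,i).
\]
With $\sigma=S_m/S_k$, we must therefore prove
\begin{equation}
\label{eq:domination}
\frac\sigma mE\min(J_m,t)\le\frac\theta kE\min(J_k,s).
\end{equation}
Because $b_l\ge s$ for $l\ge k$,
\begin{equation}
\label{eq:sigma}
\sigma\le\prod_{l=k}^{m-1}\Bigl(1-\frac sl\Bigr)
=\prod_{i=1}^s\frac{k-i}{m-i}
\le\Bigl(\frac{k+1}{m+1}\Bigr)^s
=\Bigl(\theta\,\frac{s+1}{t+1}\Bigr)^s.
\end{equation}

Let $s\ge2$. Since $(s+1)^2/s\le(t+1)^2/t$, \eqref{eq:sigma} gives
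$\sigma\le\theta s/t$. Also $\min(J_m,t)\le(t/s)\min(J_m,s)$. The left side of
\eqref{eq:domination} is thus at most $(\theta/m)E\min(J_m,s)$, and
\eqref{eq:domination} follows from $h_{m,s}\le h_{k,s}$.

Let $s=1$. Now \eqref{eq:sigma} gives
$\sigma\le(k-1)/(m-1)\le2\theta/(t+1)$. Condition on the set $A$ of the first
$m$ applicants, and let $z=\min(J_m,t)$. Bonferroni's inequality, applied to
the $z$ best members of $A$, yields
\[
P(J_k\ge1\mid A)
\ge\frac{zk}m\Bigl(1-\frac{z-1}2\cdot\frac{k-1}{m-1}\Bigr)
\ge\frac{zk}m\cdot\frac2{t+1}
\ge\frac{zk}m\cdot\frac\sigma\theta.
\]
Taking expectations proves \eqref{eq:domination}.
\end{proof}

\begin{theorem}[Finite-$n$ threshold transitions]
\label{thm:finite}
Let $n\ge3$, and fix any threshold rule.
\begin{enumerate}
\item[(i)] Let $k<m$ belong to $K$. If $\pi_m\le\pi_k$, then $V_k>V_m$ on
$(0,1)$. If $\pi_m>\pi_k$, then $V_k-V_m$ has exactly one zero in $(0,1)$,
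where it changes from positive to negative.
\item[(ii)] There are unique critical values $0=c_0\le c_1\le\dots\le c_n=1$
such that all optimal positions are at most $r_{s+1}$ for $0<q<c_s$, and all
exceed $r_{s+1}$ for $c_s<q<1$. For $c_{s-1}<q<c_s$, the only optimal position
is $r_s+1$.
\item[(iii)] The optimal position is $r_1+1$ for $q$ near $0$, and is the
smallest mode of $\tau$ for $q<1$ near $1$. It changes somewhere in $(0,1)$ if
and only if $\max_k\pi_k>\pi_{r_1+1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:dichotomy} with $s=b_k$ and $t=b_m$. The ratio
$V_m/V_k$ either is strictly increasing on $(0,1]$ or stays below $1$ there.
It tends to $S_m/S_k<1$ as $q\downarrow0$ and equals $\pi_m/\pi_k$ at $q=1$.
This proves (i).

By (i) and Proposition~\ref{prop:reduction}, if $m$ is optimal at $q$, then no
earlier position is optimal at any $q'\in(q,1)$. So we may take $c_s$ to be the
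infimum of the $q\in(0,1)$ at which some position after $r_{s+1}$ is optimal,
with $\inf\emptyset=1$. For $c_{s-1}<q<c_s$, the optimal positions lie in
$K\cap(r_s,r_{s+1}]\subseteq\{r_s+1\}$. This proves (ii).

As $q\downarrow0$, $V_k\to S_k$ for $k\in K$, and $S_k$ is strictly largest at
$r_1+1$. As $q\uparrow1$, $V_k\to\pi_k$, so eventually only modes of $\tau$ can
be optimal. The modes lie in $K$, and by (i) the smallest beats the others.
Together with (ii), this proves (iii).
\end{proof}

For the single-threshold rule, $K=\{r+1,n\}$, $\pi_{r+1}=1/(r+1)$ and
$\pi_n=r/(n-1)$. The criterion in (iii) then reads $r(r+1)>n-1$, which is the
boundary found by \citet{McGrath2025} and \citet{Islas2026}.

\section{Asymptotic critical values}

For a sequence $\boldsymbol\alpha=(\alpha_s)$ with
$0<\alpha_1\le\alpha_2\le\dots\le1$, define
\[
\beta_s=\prod_{i<s}\frac{\alpha_i}{\alpha_s},
\qquad
F_s(a,q)=1-\Bigl(\frac{aq}{1-q+aq}\Bigr)^s,
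\]
and
\[
W_s(q)=\beta_sF_s(\alpha_s,q),
\qquad
D_s(q)=\max_{i\le s}W_i(q)-\sup_{t>s}W_t(q).
\]

\begin{theorem}[Asymptotic critical values]
\label{thm:main}
For each $n$, let $(r_{s,n})$ be a threshold rule with critical values
$c_{s,n}$. Suppose that $r_{s,n}/n\to\alpha_s$ for every fixed $s$, and that
$\alpha_1>0$.
\begin{enumerate}
\item[(i)] For each $s\ge1$ there is a unique $c_s(\boldsymbol\alpha)\in[0,1]$
such that $D_s>0$ on $(0,c_s(\boldsymbol\alpha))$ and $D_s<0$ on
$(c_s(\boldsymbol\alpha),1)$, and
\[
\boxed{\lim_{n\to\infty}c_{s,n}=c_s(\boldsymbol\alpha).}
\]
Set $c_0(\boldsymbol\alpha)=0$. For fixed $q$ with
$c_{s-1}(\boldsymbol\alpha)<q<c_s(\boldsymbol\alpha)$, the only optimal
position is $r_{s,n}+1$ for all large $n$.
\item[(ii)] Suppose also that, for a fixed $d\ge1$, we have $r_{d+1,n}=n-1$ for
all large $n$ and $\alpha_1<\dots<\alpha_d<1$. Then, for $1\le s\le d$, we have
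$0<c_s(\boldsymbol\alpha)<1$ and
\[
c_{s,n}=c_s(\boldsymbol\alpha)+O(\Delta_n),
\qquad
\Delta_n=\frac1n+\max_{i\le d}\Bigl|\frac{r_{i,n}}n-\alpha_i\Bigr|,
\]
with a constant depending on $\boldsymbol\alpha$. With
$\omega_s=(1-\alpha_s^s\alpha_{s+1}\cdots\alpha_d)^{1/s}$, the last critical
value is
\[
\boxed{c_d(\boldsymbol\alpha)
=\max_{1\le s\le d}\frac{\omega_s}{\omega_s+\alpha_s(1-\omega_s)}.}
\]
\item[(iii)] For any $d\ge1$ and any $0<q_1<\dots<q_d<1$, exactly one vector
$0<\alpha_1<\dots<\alpha_d<1$ gives $c_s(\boldsymbol\alpha)=q_s$ for
$1\le s\le d$ in (ii).
\end{enumerate}
\end{theorem}

\begin{proof}
As in \citet{Islas2026}, we pass to the limit in the hiring probabilities and
then bracket the critical values by signs. Here we must also prove single
crossing for the limits and control an unbounded number of positions.

\emph{Limiting hiring probabilities.}
The positions of the $j-1$ superiors form a sample without replacement from
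$n-1$ positions, of which $r_{s,n}$ precede position $r_{s,n}+1$. Coupling with
independent sampling gives
\[
\bigl|h_{r_{s,n}+1,s}(j)-P(\mathrm{Bin}(j-1,\alpha_s)<s)\bigr|
\le\frac{j^2}{n-1}+j\Bigl|\frac{r_{s,n}}{n-1}-\alpha_s\Bigr|.
\]
The law of $R-1$ is within total variation distance $q^n$ of the geometric law
on $\{0,1,\dots\}$ with ratio $q$. Thinning that law with probability $a$ gives
the geometric law with ratio $aq/(1-q+aq)$. Using \eqref{eq:survival}, we
obtain for fixed $s$, locally uniformly in $q\in(0,1)$,
\begin{equation}
\label{eq:approx}
|S_{r_{s,n}+1}-\beta_s|+|U_s(q)-W_s(q)|
=O\Bigl(\frac1n+\max_{i\le s}\Bigl|\frac{r_{i,n}}n-\alpha_i\Bigr|\Bigr).
\end{equation}

\emph{Single crossing in the limit.}
We claim that, for $i<t$,
\begin{equation}
\label{eq:crossing}
W_t\ge W_i\text{ somewhere in }(0,1)
\quad\Longrightarrow\quad
(W_t/W_i)'>0\text{ on }(0,1).
\end{equation}
Let $\theta=(t+1)\alpha_i/((i+1)\alpha_t)$. If $\theta<1$, then
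Proposition~\ref{prop:dichotomy}(b) and \eqref{eq:approx} give
$W_t\le\theta W_i$, and the premise fails. Let $\theta\ge1$. In terms of
$x=(1-q)/q$ we have $W_s=\beta_s(1-(1+x/\alpha_s)^{-s})$, and the binomial
theorem gives
\[
\Bigl(x\frac{d\log W_s}{dx}\Bigr)^{-1}
=1+\sum_{l=1}^s\frac1{(l+1)!}\Bigl(\frac{(s+1)x}{\alpha_s}\Bigr)^l
\prod_{v=2}^l\Bigl(1-\frac v{s+1}\Bigr).
\]
On passing from $s=i$ to $s=t$, no term decreases and new positive terms
appear. Hence $W_t/W_i$ has a negative derivative in $x$, which proves
\eqref{eq:crossing}.

\emph{Proof of (i).}
Since $\beta_{t+1}/\beta_t=(\alpha_t/\alpha_{t+1})^t\le1$, the sequence
$\beta_t$ has a limit $\beta_\infty$. Also
$\beta_t(1-q^t)\le W_t(q)\le\beta_t$, so $W_t(q)\to\beta_\infty$ for every
$q\in(0,1)$.

Suppose that $D_s(q)\le0$, and let $q<q'<1$ and $i\le s$. Either
$W_i(q)\le W_t(q)$ for some $t>s$, or $W_i(q)\le\beta_\infty$. In the first
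case $W_i(q')<W_t(q')$ by \eqref{eq:crossing}. In the second case
$W_i(q')<\beta_\infty\le\sup_{t>s}W_t(q')$, because $W_i'<0$. Thus $D_s(q')<0$.
This gives the existence and uniqueness of $c_s(\boldsymbol\alpha)$.

Now put
\[
D_{s,n}=\max_{i\le s}U_i-\max_{s<t\le n}U_t.
\]
For fixed $T$ and all $t\ge T$ we have $U_t\le S_{r_{T,n}+1}\to\beta_T$.
Applying \eqref{eq:approx} to the indices below $T$ and then letting
$T\to\infty$ shows that $D_{s,n}(q)\to D_s(q)$.

Recall that $\max_kV_k=\max_iU_i$ and that $V_k=U_{b_k}$ on $K$. Moreover,
$k\le r_{s+1,n}$ exactly when $b_k\le s$. Therefore
\begin{equation}
\label{eq:bracket}
D_{s,n}(q)>0\ \Longrightarrow\ q\le c_{s,n},
\qquad
D_{s,n}(q)<0\ \Longrightarrow\ q\ge c_{s,n}.
\end{equation}
It follows that $c_{s,n}\to c_s(\boldsymbol\alpha)$. The optimality statement
follows from Theorem~\ref{thm:finite}(ii).

\emph{Proof of (ii).}
Here $\sup_{t>d}W_t=\beta_{d+1}=\alpha_1\cdots\alpha_d$, and
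$\max_{t>d}U_t=S_n=\beta_{d+1}+O(\Delta_n)$. For the rest of the proof,
redefine $W_{d+1}$ as the constant $\beta_{d+1}$ and discard the larger
indices. This leaves $D_1,\dots,D_d$ unchanged, and \eqref{eq:crossing} remains
true because $W_i'<0$ for $i\le d$.

Let $1\le s\le d$ and $c=c_s(\boldsymbol\alpha)$. As $q\downarrow0$ we have
$W_1\to1$, whereas $W_t\le\beta_2<1$ for $t\ge2$. As $q\uparrow1$ we have
$D_s\to-\beta_{d+1}$. Hence $0<c<1$ and $D_s(c)=0$. If $i\le s<t$ attain the
two maxima in $D_s(c)$, then $W_i(c)=W_t(c)$, so $W_i'(c)<W_t'(c)$ by
\eqref{eq:crossing}. Both one-sided derivatives of $D_s$ at $c$ are therefore
negative. By \eqref{eq:approx}, $D_{s,n}-D_s=O(\Delta_n)$ uniformly near $c$.
For a large enough constant $C$ and all large $n$, we get
\[
D_{s,n}(c-C\Delta_n)>0>D_{s,n}(c+C\Delta_n),
\]
and \eqref{eq:bracket} gives the rate.

Finally, $c_d(\boldsymbol\alpha)$ is the largest of the roots of the equations
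$W_s(q)=\beta_{d+1}$, $s\le d$. The $s$th equation is equivalent to
$\alpha_sq/(1-q+\alpha_sq)=\omega_s$, and solving it gives the stated formula.

\emph{Proof of (iii).}
We first observe that $c_s(\boldsymbol\alpha)=q_s$ for all $1\le s\le d$ if and
only if
\begin{equation}
\label{eq:adjacent}
W_s(q_s)=W_{s+1}(q_s),\qquad 1\le s\le d.
\end{equation}
Indeed, put $q_0=0$ and $q_{d+1}=1$. The first condition says that $W_s$ is the
strict maximum of $W_1,\dots,W_{d+1}$ on $(q_{s-1},q_s)$ for each $s\le d+1$.
This implies \eqref{eq:adjacent} by continuity. Conversely,
\eqref{eq:adjacent} and \eqref{eq:crossing} give
$W_1<\dots<W_s>\dots>W_{d+1}$ on that interval.

Written out, \eqref{eq:adjacent} consists of $F_d(\alpha_d,q_d)=\alpha_d^d$ and
\[
F_s(\alpha_s,q_s)
=\Bigl(\frac{\alpha_s}{\alpha_{s+1}}\Bigr)^sF_{s+1}(\alpha_{s+1},q_s),
\qquad s<d.
\]
Solve these for $s=d,d-1,\dots,1$ in turn, with $\alpha_{d+1}=1$. As $\alpha_s$
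runs from $0$ to $\alpha_{s+1}$, the left side decreases from $1$ and the right
side increases from $0$. At $\alpha_s=\alpha_{s+1}$ the right side is strictly
larger. Each step thus has exactly one solution in $(0,\alpha_{s+1})$.
\end{proof}

\section{Relation to Islas at a single threshold}

For $d=1$, Theorem~\ref{thm:main}(ii) gives \eqref{eq:islas} with a rate. In
this case we can also dispense with any assumption on $r/n$. For $\lambda>1$,
let $\rho(\lambda)\in(0,1)$ solve $\rho=1-e^{-\lambda\rho}$. This is the
familiar survival probability of a branching process with Poisson offspring of
mean $\lambda$.

\begin{theorem}[Uniform estimate of the critical value]
\label{thm:uniform}
Consider the single-threshold rule with $1\le r\le n-2$ and
$\lambda=r(r+1)/(n-1)>1$. Write $\rho=\rho(\lambda)$ and
\[
x_c=\frac{1-q_c(n,r)}{q_c(n,r)},
\qquad
\hat x=\frac{r(r+1)\rho}{n(n-r-1)},
\qquad
\delta=\frac{r\lambda(1-\rho)}{n-1}.
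\]
Then $\delta\le\min\{n^{-1/2},\lambda e^{1-\lambda}\}$, and
\[
\boxed{1-2\delta\le\frac{\hat x}{x_c}\le\Bigl(1+\frac1n\Bigr)(1+2\delta).}
\]
\end{theorem}

\begin{proof}
Let $a=r/(n-1)$, $M=M_{r+1,1}$ and $G=Eq^M$. From
$P(M\ge j)=\binom{n-j}r/\binom{n-1}r$ we get
\[
\mu:=EM=\frac n{r+1},
\qquad
rP(M\ge j)=(n-j)P(M=j).
\]
Note that $\lambda=na/\mu$. Since $V_{r+1}=(1-G)/(1-q^n)$ and $V_n=a$, the
critical value satisfies
\begin{equation}
\label{eq:indifference}
1-G=a\xi,\qquad\text{where }\xi=1-q_c^n.
\end{equation}

We first estimate $G$. Put $q=1/(1+x)$ and $E_qM=E(Mq^M)/G$, and define
\[
\psi(x)=\frac{1-G}{xG}
=\frac{\sum_jP(M\ge j)q^j}{\sum_jP(M=j)q^j}
=\frac{n-E_qM}r.
\]
The mean $E_qM$ is nondecreasing in $q$, so $\psi'\ge0$ and
$\psi\ge\psi(0)=\mu$. Logarithmic differentiation of $1/G=1+x\psi$ gives
\[
(1+x)(\psi+x\psi')=(n-r\psi)(1+x\psi).
\]
Dropping the term in $\psi'$ and rearranging, we find
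\[
(r+1)\psi-n\le x\psi\,(n-1-r\psi)\le x\psi\,\frac{n-1-r}{r+1}.
\]
At $x=x_c$, \eqref{eq:indifference} gives
$x\psi=a\xi/(1-a\xi)\le r/(n-1-r)$. Hence $\psi(x_c)=\mu(1+\varepsilon)$ with
$0\le\varepsilon\le1/n$. Since $\hat x=a\rho/(\mu(1-a))$,
\begin{equation}
\label{eq:factors}
\frac{\hat x}{x_c}=(1+\varepsilon)\cdot\frac\rho\xi\cdot\frac{1-a\xi}{1-a}.
\end{equation}

To compare $\xi$ with $\rho$, consider the strictly decreasing concave function
\[
f(z)=\frac z{-\log(1-z)}=\int_0^1(1-z)^v\,dv.
\]
It satisfies $f(\rho)=1/\lambda$ and $f(\xi)=\xi/(n\log(1+x_c))$. The
inequality $1-q^M\le M\log(1+x)$ and the bound $\psi\ge\mu$ give
\[
\frac{a\xi}\mu\le\log(1+x_c)\le x_c\le\frac{a\xi}{\mu(1-a\xi)}.
\]
Therefore $1-a\xi\le\lambda f(\xi)\le1$, and in particular $\xi\ge\rho$. Let
$\nu=\lambda(1-\rho)$, so that $\delta=a\nu$. Expanding
$\lambda=-\rho^{-1}\log(1-\rho)$ gives
\[
1-\nu=\sum_{i\ge1}\frac{\rho^i}{i(i+1)}\ge\frac\rho2,
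\qquad\text{so}\qquad
\lambda f'(\rho)=-\frac{1-\nu}{\rho\nu}\le-\frac1{2\nu}.
\]
By concavity, $1-a\xi\le\lambda f(\xi)\le1-(\xi-\rho)/(2\nu)$. Thus
\[
1-2\delta\le\frac\rho\xi\le1.
\]

For the last factor in \eqref{eq:factors}, note that $\lambda(1-a)\ge1-a$ and
$\lambda(1-a)=a(r+1)(n-1-r)/(n-1)\ge a$. Hence $\lambda(1-a)\ge1/2$, and
\[
1\le\frac{1-a\xi}{1-a}\le\frac{1-a\rho}{1-a}
=1+\frac\delta{\lambda(1-a)}\le1+2\delta.
\]
This proves the bounds on $\hat x/x_c$.

Jensen's inequality gives $1/\lambda=f(\rho)\ge(1-\rho)^{1/2}$, that is,
$\nu\le1/\lambda$. So $\delta\le a/\lambda=1/(r+1)\le n^{-1/2}$. Also
$\delta\le\nu=\lambda e^{\nu-\lambda}\le\lambda e^{1-\lambda}$.
\end{proof}

Since $\rho(\lambda)\sim2(\lambda-1)$ as $\lambda\downarrow1$,
Theorem~\ref{thm:uniform} yields the following asymptotics as $n\to\infty$,
all outside the range of \eqref{eq:islas}:
\[
\begin{array}{ll}
1-q_c\sim2(\lambda-1)/n & \text{if }\lambda\downarrow1,\\[1mm]
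1-q_c\sim\kappa^2\rho(\kappa^2)/n & \text{if }r/\sqrt n\to\kappa\in(1,\infty),\\[1mm]
1-q_c\sim(r/n)^2 & \text{if }r/\sqrt n\to\infty\text{ and }r/n\to0,\\[1mm]
q_c\sim(n-r-1)/n & \text{if }r/n\to1.
\end{array}
\]

\begin{remark}[First correction]
If $r/n\to\alpha\in(0,1)$, then $\delta$ is exponentially small, and the error
in \eqref{eq:factors} comes from $\varepsilon=(\mu-E_{q_c}M)/(r\mu)$. Here
$\mu\to1/\alpha$ and $P(M=j)\to\alpha(1-\alpha)^{j-1}$, so dominated
convergence gives $E_{q_c}M\to(1-\alpha+\alpha^2)/\alpha$. Thus
$n\varepsilon\to1-\alpha$, and
\[
x_c=\frac{r(r+1)}{n(n-r-1)}\Bigl(1-\frac{1-\alpha}n+o(n^{-1})\Bigr).
\]
\end{remark}

\section{Classical multi-threshold rules}

Against the best-choice rule and for large $n$, a sufficiently uncertain
applicant should go last. This conclusion depends on the employer's objective.

\begin{theorem}[Minimum expected rank]
\label{thm:rank}
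Let $n\ge3$, and let the threshold rule minimize the expected absolute rank of
the hire under uniformly random order. Then $r_1+1$ is the only optimal
position for every $q\in(0,1)$.
\end{theorem}

\begin{proof}
Write $k_0=r_1+1$. By Theorem~\ref{thm:finite}(i), it suffices to show that
$\pi_m\le\pi_{k_0}$ for every $m\in K$ with $m>k_0$.

Let $(n+1)\gamma_k$ be the least expected rank attainable after $k$ rejections.
Backward induction \citep{Lindley1961,Chow1964} gives $\gamma_{n-1}=1/2$ and
\[
\gamma_{k-1}=\frac1k\sum_{i=1}^k\min\Bigl\{\frac i{k+1},\gamma_k\Bigr\},
\qquad 1\le k<n.
\]
In particular $\gamma_k\le1/2$. Every position is reached with positive
probability, so for $1\le k<n$ optimality forces, with $b=b_k$,
\begin{equation}
\label{eq:optimal}
\frac b{k+1}\le\gamma_k\le\frac{b+1}{k+1},
\qquad
\gamma_{k-1}=\frac{b(b+1)}{2k(k+1)}+\Bigl(1-\frac bk\Bigr)\gamma_k.
\end{equation}
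For integers $s\ge0$, define
\[
H_k(s)=S_k\sum_{i=0}^s\Bigl(\gamma_{k-1}-\frac ik\Bigr)
=S_k(s+1)\Bigl(\gamma_{k-1}-\frac s{2k}\Bigr).
\]
The equation in \eqref{eq:optimal} can be rewritten as
\[
\gamma_{k-1}-\frac b{2k}
=\Bigl(1-\frac bk\Bigr)\Bigl(\gamma_k-\frac b{2(k+1)}\Bigr),
\]
which says that $H_k(b_k)=H_{k+1}(b_k)$. The inequalities in
\eqref{eq:optimal} say that $b_k$ maximizes $H_{k+1}$. Hence $\max_sH_k(s)$ is
nonincreasing in $k$. As $b_{k_0-1}=0$, we obtain
\begin{equation}
\label{eq:potential}
H_m(s)\le H_{k_0}(0)=\gamma_{k_0-1}\le\frac1{k_0}\le\pi_{k_0},
\qquad m\ge k_0,\ s\ge0.
\end{equation}

If $k_0=2$, then $\pi_{k_0}=1/2$ and we are done. This covers $n=3,4,5$, for
which $\gamma_2=1/2,\ 5/12,\ 7/20$ exceeds $1/3$. So let $n\ge6$ and $k_0\ge3$.
For $m=n$,
\[
H_n(2)=3S_n\Bigl(\frac12-\frac1n\Bigr)\ge S_n=\pi_n,
\]
and \eqref{eq:potential} applies.

Let $m\in K$ with $k_0<m<n$, and put $b=b_m$. Then $b\ge2$, and $m\ge2b-1$ by
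\eqref{eq:optimal}. If $m=4$, then $k_0=3$, $b_3=1$ and $b=2$, so
$\pi_4=\pi_3=1/3$. If $m\ge5$, then
\[
\frac{b+1}{m+1}+\frac1b\le1.
\]
This is immediate for $b=2$, and for $b\ge3$ it follows from $m+1\ge2b$.
Substituting $\gamma_m\ge b/(m+1)$ in \eqref{eq:optimal} now gives
\[
H_m(1)=S_m\Bigl(2\gamma_{m-1}-\frac1m\Bigr)
\ge\pi_m\Bigl(2-\frac{b+1}{m+1}-\frac1b\Bigr)\ge\pi_m,
\]
and \eqref{eq:potential} completes the proof.
\end{proof}

\begin{remark}[Hiring one of the $d$ best]
\label{rem:examples}
For $d=2$, the optimal thresholds have limits $\alpha_1\approx0.347$ and
$\alpha_2=2/3$ \citep{GilbertMosteller1966}. Since $3\alpha_1<2\alpha_2$,
Proposition~\ref{prop:dichotomy}(b) eliminates position $r_2+1$ for large $n$.
There is then a single transition, whose limit is
\[
\frac{1-\alpha_1\alpha_2}{1-\alpha_1\alpha_2+\alpha_1^2\alpha_2}\approx0.905.
\]
For $n=10$ and $d=6$, backward induction gives
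\[
(b_1,\dots,b_9)=(0,0,0,1,2,2,3,4,5).
\]
Here $\pi_4=1/4$, and the unique mode of $\tau$ is $5$, with $\pi_5=3/10$. By
Theorem~\ref{thm:finite} the applicant switches from position $4$ to position
$5$, and the final position is never optimal.
\end{remark}

\section{Discussion}

Remark~\ref{rem:known} indicates why likelihood-ratio ordering of the priors
is not enough once there are several thresholds. The proof of
Theorem~\ref{thm:finite} does extend to all priors $p_j\propto q^{T(j)}$ with
$T$ strictly increasing and concave. These include the Zipf laws, for which
$T(j)=\log j$.

Indeed, such priors are nonincreasing, so Proposition~\ref{prop:dichotomy}(b)
applies. Descartes' rule remains valid for real exponents
\citep[Part~V]{PolyaSzego1976}, so in part (a) only the inequality
$\phi'(1)\ge0$ needs a new argument. Take $\sigma=1/\phi(1)$ in
Proposition~\ref{prop:sign}. Then $\sum_je_j=0$, and $\sum_jje_j\le0$ by
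\eqref{eq:slope}. By concavity, some increasing affine function $\ell$
satisfies $T\ge\ell$ on the interval $\{j:e_j<0\}$ and $T\le\ell$ at the other
ranks. Hence $\sum_je_jT(j)\le\sum_je_j\ell(j)\le0$, which is equivalent to
$\phi'(1)\ge0$ for the new family.

The explicit limits in Theorem~\ref{thm:main} use the fact that thinning
preserves the geometric family, and they require $\alpha_1>0$.
Theorem~\ref{thm:uniform} removes the latter restriction for one threshold. We
leave open the corresponding uniform estimate for several thresholds.

\end{document}
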